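# Neighborhood Structure Determines Centrality: A Proof without Quotient Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stamm, Scholkemper, Strohmaier and Schaub showed that networks with the same Color Refinement colors have the same Katz, eigenvector, PageRank and HITS scores. We prove all five parts of their theorem by one short argument. The power iterates at a node can be read off its colors, and the iterates determine the spectral radius that normalizes them. The proof uses no equitable partitions, quotient graphs or Perron–Frobenius theory. It covers reducible and periodic graphs, nodes without outgoing edges, and undamped PageRank.

## 1 Introduction

To interpret a comparison with a network null model, one has to know which statistics the model fixes. The Neighborhood Structure (NeSt) model of Stamm et al. [1] randomizes a network while keeping the colors that Color Refinement (CR) assigns to its nodes. Their main theorem [1, Theorem 4.1] says that at full depth this fixes the standard spectral centralities. The same goal motivates recent work on network reconstruction [2].

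The existing proofs compress each network to a quotient graph, compute a centrality there, and lift the result. They must then show that the dominant eigenvalue of the quotient is also dominant in the network. We show that this detour is unnecessary.

***Contributions.*** We give a single proof for all five parts of the theorem. Its only external ingredient is the convergence criterion for a geometric series of matrices, which is already needed to define Katz centrality. Keeping track of depth in the same proof gives the finite-depth result [1, Lemma 4.2]. The sampling algorithms of [1] play no role in the theorem and are not treated here.

***Earlier proofs.*** Two lines of work are closest to ours.

**Quotients and fibrations.** The PageRank statement goes back to Boldi, Lonati, Santini and Vigna [3]; see also Augeri [4]. The shortest related treatment we know is by Boldi, Furia and Vigna [5, §§7, 10]. They lift Katz and PageRank scores along a graph fibration, and they lift the dominant eigenvector of a strongly connected quotient using the Perron–Frobenius theorem. A nonnegative matrix and its equitable quotient also share their spectral radius in the reducible case [6]. The proof in [1] uses quotients and treats its five parts separately.

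**Walk counts.** Powers and Sulaiman [7] showed that stable colors determine the number of walks of each length from a node, and Kriege [8] gives a depth-by-depth version. The first step of our proof is this known idea, applied also to the PageRank and HITS matrices. The second step is the classical fact that walk counts grow at the rate of the spectral radius. For undirected graphs, Liu and Siemons [9] recover all main eigenvalues and eigenvectors from walk counts. Our contribution is to show that these two elementary steps suffice for the whole theorem.

***Outline.*** Sections 2 and 3 fix the definitions. Section 4 contains the proof and two by-products. Section 5 compares the proof with its predecessors and examines the hypotheses.

## 2 Preliminaries and Notation

**Graphs.** A graph has nodes $\{1,\dots,n\}$ and an adjacency matrix $A$, where $A_{xv}$ counts the edges from $x$ to $v$. It is undirected if $A$ is symmetric. If there are parallel edges, the neighborhoods $N_{\rm in}(v)$ and $N_{\rm out}(v)$ are multisets. We regard vectors as functions on the nodes, so that

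$$
(A^\top f)(v)=\sum_{x\in N_{\rm in}(v)}f(x),\qquad (Af)(v)=\sum_{x\in N_{\rm out}(v)}f(x).
$$

**Colorings.** For functions $c$ and $f$ on the nodes, $c\sqsubseteq f$ means that $c(u)=c(v)$ implies $f(u)=f(v)$.

**Matrices.** We write $\mathbf 1$ for the all-ones vector and $\rho(M)$ for the largest modulus of an eigenvalue of $M$. We use the Neumann series criterion [10, §7.10]: for a square matrix $M$ and $t>0$,

$$
\sum_{k\ge0}t^kM^k\ \text{ converges}\iff t\,\rho(M)<1. \tag{N}
$$

**Centrality measures.** The definitions are those of [1]. Each measure $X$ has a nonnegative matrix:

$$
M_{\rm Katz}=M_{\rm EV}=A^\top,\qquad M_{\rm auth}=A^\top A,\qquad M_{\rm hub}=AA^\top,
$$

$$
M_{\rm PR}=\alpha\,\bar A^\top D^{-1}+\tfrac{1-\alpha}{n}\,\mathbf 1\mathbf 1^\top .
$$

Here $\alpha\in[0,1]$, the matrix $\bar A$ is $A$ with every zero row replaced by a row of ones, and $D=\operatorname{diag}(\bar A\mathbf 1)$. The scores are

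$$
\Gamma_{\rm Katz}=\sum_{k\ge0}a^kM_{\rm Katz}^k\mathbf 1,\qquad
\Gamma_X=\lim_{m\to\infty}\frac1m\sum_{k=0}^m\rho(M_X)^{-k}M_X^k\mathbf 1\quad(X\ne{\rm Katz}), \tag{C}
$$

where $a>0$ and $a\,\rho(A)<1$.

The second formula is not always defined. For $X={\rm EV}$, acyclic graphs have $\rho=0$, and the means diverge for two directed 2-cycles joined by one directed edge. We therefore also prove that being defined is preserved.

### 2.1 Color refinement

Given initial colors $c^{(0)}$, CR computes

$$
c^{(d+1)}(v)=\operatorname{hash}\Big(c^{(d)}(v),\ \{\!\!\{\,c^{(d)}(x)\mid x\in N(v)\,\}\!\!\}\Big).
$$

Double braces denote a multiset, and the same injective hash is used for all graphs. We need three variants:

- *in-CR* aggregates over $N=N_{\rm in}$;
- *both-CR* hashes two multisets, one for $N_{\rm in}$ and one for $N_{\rm out}$;
- *$A^\top\! A$-CR* is in-CR on the multigraph with adjacency matrix $A^\top A$.

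Two nodes have the same *stable color*, written $c^{(\infty)}(u)=c^{(\infty)}(v)$, if no round separates them.

## 3 The NeSt model

Fix a graph $G$, initial colors $c^{(0)}$ and a variant of CR. The set $\mathcal N_G^d(c^{(0)})$ consists of the graphs on the same nodes in which every node gets the same color as in $G$ in rounds $0,\dots,d$. For $d=\infty$ this is required in all rounds. A NeSt sample is an element of this set.

To compare two samples $G_1,G_2$, we place them side by side on $W=V_1\sqcup V_2$, so that each node has two copies. Colors, degrees and scores are computed within each graph, with the same parameters $a$ and $\alpha$. We regard them as functions on $W$.

## 4 What the colors determine

### 4.1 Stable colors determine centralities

**Theorem 4.1** (Stamm et al. [1])**.** *Let $G_1,G_2\in\mathcal N_G^\infty(c^{(0)})$, and assume one of the following:*

1. *$X={\rm Katz}$ and the model uses in-CR;*
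2. *$X={\rm EV}$ and the model uses in-CR;*
3. *$X={\rm PR}$, the model uses in-CR, and $c^{(0)}\sqsubseteq\deg_{\rm out}$ on $W$;*
4. *$X={\rm auth}$ and the model uses $A^\top\!A$-CR;*
5. *$X\in\{{\rm auth},{\rm hub}\}$ and the model uses both-CR.*

*Then $\Gamma_X$ is defined for both graphs or for neither. If it is defined, then $\Gamma_X(u)=\Gamma_X(v)$ for all $u,v\in W$ with $c^{(\infty)}(u)=c^{(\infty)}(v)$.*

**Reading values off colors.** Call $f:W\to\mathbb R$ *readable* if $c^{(d)}\sqsubseteq f$ for some $d$. The same then holds at every larger depth, because a color determines the earlier colors of its node. Two facts follow from the definitions.

**(a)** *If $f$ is readable and CR aggregates over $N$, then $v\mapsto\sum_{x\in N(v)}f(x)$ is readable.* Indeed, if $c^{(d)}\sqsubseteq f$, then $c^{(d+1)}(v)$ determines the multiset of summands.

**(b)** *A readable function has the same value on the two copies of a node.* Indeed, the copies have the same colors.

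**Proof of Theorem 4.1.** Let $M_i$ be the matrix $M_X$ of $G_i$. Put $M=\operatorname{diag}(M_1,M_2)$ and $w_k=M^k\mathbf 1$.

*The colors determine the iterates.* If $f$ is readable, so is $Mf$. In cases 1, 2 and 4 this is (a), and in case 5 it is (a) applied twice. In case 3, for $v\in V_i$,

$$
(Mf)(v)=\alpha\sum_{x\in N_{\rm in}(v)}\frac{f(x)}{\max\{1,\deg_{\rm out}(x)\}}+\frac1n\sum_{x\in V_i}\beta(x)f(x), \tag{P}
$$

where $\beta(x)=1$ if $\deg_{\rm out}(x)=0$ and $\beta(x)=1-\alpha$ otherwise. Both summands are readable functions of $x$, since $f$ and $\deg_{\rm out}$ are. So the first sum is readable by (a), and the second is the same constant for $i=1,2$ by (b). As $\mathbf 1$ is readable, every $w_k$ is readable.

*The iterates determine the spectral radius.* A series of nonnegative matrices converges exactly when its row sums converge. Thus (N) gives, for all $t>0$,

$$
t\,\rho(M_i)<1\iff\sum_{k\ge0}t^kw_k(v)<\infty\ \text{ for all }v\in V_i. \tag{R}
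$$

By (b), the right side does not depend on $i$. Hence $\rho(M_1)=\rho(M_2)$.

The conditions $a\rho<1$ and $\rho>0$ are therefore the same for both graphs. Each partial sum or mean in (C) is a linear combination of the $w_k$, with the same coefficients in both graphs. It thus takes equal values at any two nodes of the same stable color, including the two copies of a node. So the limits exist for both graphs or for neither, and they agree at such nodes. ∎

### 4.2 Finite depth determines the first iterates

The proof never uses that CR stabilizes, so it also applies at finite depth.

**Corollary 4.2.** *Suppose only that $G_1,G_2\in\mathcal N_G^d(c^{(0)})$. Then $M_1^k\mathbf 1=M_2^k\mathbf 1$ for $k\le d$ in cases 1–4, and for $2k\le d$ in case 5.*

**Proof.** Fact (b) holds for functions readable at depth at most $d$. The vector $\mathbf 1$ is readable at depth $0$, and each use of (a) raises the depth by one. ∎

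The iteration $f\mapsto\alpha\bar A^\top D^{-1}f+\frac{1-\alpha}n\mathbf 1$ is (P) with $\beta$ replaced by $\beta-(1-\alpha)$ and a constant added. The same argument shows that its first $d$ iterates from a constant vector agree in both graphs. This is [1, Lemma 4.2].

### 4.3 The samples share a dominant eigenvector

One may prefer to define a centrality as the normalized dominant eigenvector whenever that is unique, even if the limit in (C) does not exist. The theorem holds under this convention too. We use the classical passage from Katz scores to eigenvectors; see [11].

**Corollary 4.3.** *In each case of Theorem 4.1, $M_1$ and $M_2$ have a common nonnegative eigenvector for $\rho=\rho(M_1)=\rho(M_2)$ that is constant on stable color classes.*

**Proof.** If $\rho=0$, then $M$ is nilpotent, and we let $z$ be the last nonzero $w_k$. Otherwise put $y_t=\sum_kt^kw_k$ for $0<t<1/\rho$, so that $y_t-tMy_t=\mathbf 1$. By (R) and monotone convergence, $\|y_t\|_1\to\infty$ as $t\uparrow1/\rho$. Let $z$ be a limit point of $y_t/\|y_t\|_1$.

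In both cases $z\ge0$, $z\ne0$ and $Mz=\rho z$, and $z$ is constant on stable color classes. Its restrictions to $V_1$ and $V_2$ coincide and give the required vector. ∎

## 5 Discussion

**What has been removed.** The proof in [1] relies on the following steps, none of which appears above:

- stabilization of CR at an equitable partition;
- indicator matrices and a quotient matrix common to both samples;
- lifting of eigenvectors, and a cited result that the dominant one is such a lift;
- primitivity and the Perron–Frobenius theorem, for PageRank;
- a separate induction over normalized iterates, for HITS.

The shorter proof also covers cases for which that argument needs additions. Its part (2) uses one dominant eigenvalue for both graphs, while the result it cites [12, Proposition 1] concerns undirected graphs with a unique dominant eigenvector. Its part (3) computes with $A$ in place of $\bar A$, and primitivity can fail at $\alpha=1$. Equations (R) and (P) have none of these restrictions.

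**Doing without the Neumann criterion.** If the scores of both graphs are assumed to exist, as in [1], even (N) can be dropped. Katz scores then need no comparison of spectral radii. In the other cases, take an eigenvector $z$ of $M_1$ for an eigenvalue of modulus $\rho(M_1)$. Scale it so that $\max_x|z(x)|=|z(v)|=1$, and let $v'$ be the copy of $v$ in $G_2$. For $k\ge1$,

$$
\rho(M_1)^k=|(M_1^kz)(v)|\le w_k(v)=w_k(v')\le Ck\,\rho(M_2)^k,
$$

where $C$ bounds the convergent means in (C) at $v'$. Taking $k$-th roots gives $\rho(M_1)\le\rho(M_2)$, and symmetry gives equality. In this form the proof uses no spectral theory beyond the definition of an eigenvalue.

**The hypotheses in cases 3 and 4.** Both hypotheses refer to the samples, which is how the proof in [1] uses them. In case 3 it suffices to assume $c^{(0)}\sqsubseteq\deg_{\rm out}$ in each sample separately. The out-degrees in an initial color class $S$ sum to $\sum_v|N_{\rm in}(v)\cap S|$. By (a) and (b) this number is the same in both samples, and hence so is the common out-degree on $S$.

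It does not suffice to impose the condition on $G$ alone. Let $G=G_1$ have edges $12,23,31$, let $G_2$ have edges $12,21,13$, and let $c^{(0)}$ be constant. All in-degrees are one, so in-CR separates no nodes. The PageRank vector of $G_1$ is $\mathbf 1$. That of $G_2$ is different for $\alpha>0$, because there $(M_{\rm PR}\mathbf 1)(1)=1+\alpha/3$.

The same pair shows that in case 4 the model itself must use $A^\top\!A$-CR. Node 1 carries one loop and no other edge in both multigraphs $A_i^\top A_i$. Yet its authority score is $1$ in $G_1$ and $0$ in $G_2$.

## 6 Conclusion

The preservation of spectral centralities in the NeSt model rests on two facts. One round of CR determines one sum over neighbors, and the iterates $M^k\mathbf 1$ of a nonnegative matrix determine its spectral radius. To extend the theorem to another centrality of the form (C), it is enough to check that its matrix is nonnegative and maps readable functions to readable functions.
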